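# Sharp bounds on greedy pruning and matching for semimetrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottlieb and Kontorovich impose a margin on a sample in a semimetric space by repeatedly deleting the closest pair of oppositely labeled points. We ask how much label noise survives this procedure. If $n$ points with $r$-packing number $M$ receive uniformly random labels, then in expectation at most $\sqrt{nM}$ of them remain at margin $r$, and the constant $1$ cannot be lowered. If a labeling of margin $r$ is corrupted at rate $\eta<1/2$, then in expectation at most $2\eta M/(1-2\eta)$ corrupted points remain, however large the sample. The same method shows that two samples from one distribution, on a bounded semimetric space of density dimension $d>2$, are at expected earthmover distance $O(n^{-1/d})$. This is the optimal rate already for metrics, and we show that it cannot be obtained by comparison with a metric.

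## 1 Introduction

A semimetric is a symmetric distance that is allowed to violate the triangle inequality. Gottlieb and Kontorovich (2015), henceforth GK, showed that margin-based classification remains possible under such distances, with guarantees governed by the *density dimension*. Their fast learner handles inconsistent labels by what we call *greedy pruning*: delete the closest pair of oppositely labeled points, and repeat until the desired margin is reached (GK, Theorem 9(b)). In this paper we determine how much random noise survives the pruning.

**Background and motivation.** GK analyze pruning as a 2-approximation to vertex cover, which says little about the points that remain. Suppose that the labels of $n$ points are fair coin flips, and that at most $M$ of the points are at mutual distance $r$ or more. The compression bounds of GK show that any sub-sample of margin $r$ has, with high probability, at most $n/2+O(\sqrt{nM\log n})$ points. The margin alone cannot give much more, since the positive points form such a sub-sample.

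Nor is it enough that the deleted pairs form a maximal matching. Place $n/3$ points at each of $0,1,2$ on the line, and take $r=2$, so that $M=2$. Pair the negatives at $0$ with the positives at $1$, and the positives at $2$ with the negatives at $1$. After completion to a maximal matching, about $n/3$ points remain. A useful bound must therefore exploit the fact that the order of the pairs is fixed before the labels are drawn.

The question also has a geometric meaning. Run to completion on two samples of equal size, one labeled $+1$ and the other $-1$, pruning produces a perfect matching. The survivors at margin $r$ are exactly the points matched at distance at least $r$. Counting survivors at every scale thus bounds the earthmover distance between the samples. For metrics this distance is classically controlled by nested partitions into cells of small diameter. In a semimetric space, even one of bounded density dimension, all such cells may have negligible mass.

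**Main results.** Under uniformly random labels, the expected number of survivors is at most $\sqrt{nM}$ (Theorem 6). Equality holds when $M=n$, and the bound is tight within a factor $\sqrt3$ whenever $M$ divides $n$.

When a labeling of margin $r$ is corrupted independently at rates at most $\eta\le1/2$, the expected number of corrupted survivors is at most
$$Q(n,M,\eta)=\frac{2\eta M}{1-2\eta+4\eta\sqrt{M/n}}\tag{1}$$
(Theorem 7). This equals $\frac12\sqrt{nM}$ at $\eta=\frac12$, and is bounded independently of $n$ for every smaller $\eta$. The same quantity bounds the expected gap between the number of pruned pairs and the optimal number of deletions, which GK compute by maximum matching.

For two samples of size $n$ from one distribution, the greedy matching has in expectation at most $\sqrt{nM/2}$ pairs at distance $r$ or more (Theorem 8). In density dimension $d$, this gives earthmover rates $n^{-1/2}$, $n^{-1/2}\log n$ and $n^{-1/d}$ for $d<2$, $d=2$ and $d>2$ respectively (Theorem 9). Matching worst-case lower bounds appear in Theorem 10. In particular, in *every* semimetric space and at every scale, the packing number determines the worst-case number of long pairs within a factor $4$.

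The upper bounds share one idea. Within a single run, no positive survivor is near a negative one. Across two independent runs, the packing bound forces many such near pairs. The difference is a covariance, and it is small because each label has little effect on the outcome.

**Related work.** Earthmover rates in metric spaces go back to Dudley (1969), and were refined by Boissard and Le Gouic (2014) and Weed and Bach (2019). Other costs have been treated through smoothness (Manole and Niles-Weed, 2024) or the uniform entropy of the dual potentials (Hundrieser et al., 2024). These last results bound the estimation error for all pairs of distributions. Lemma 2 shows that neither a dominating metric nor a bound valid for all pairs can yield Theorem 9.

The greedy matching is also known as the stable matching. Holroyd et al. (2009) proved power-law tail bounds for it on Poisson points in $\mathbb R^d$. Ottolini and Steinerberger (2023) bounded its cost under concave powers of a metric, using the triangle inequality at each step. In learning theory, the labelings of margin $r$ form a partial concept class of VC dimension $M$ in the sense of Alon et al. (2021), and Zou (2026) has determined the agnostic sample complexity of such classes. That theory concerns the best fit at one fixed margin, and does not describe the greedy procedure. We know of no earlier sublinear bound on the survivors in general semimetric spaces.

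Our tools are classical. Monotonicity of stable matchings under the addition of a point goes back to Gale and Sotomayor (1985). We also use the inequality of Motzkin and Straus (1965), the martingale decomposition behind the Efron–Stein inequality, and the Margulis–Russo formula (see Boucheron et al., 2013). The comparison of one run with two was suggested by the use of stability in adaptive data analysis (Bassily et al., 2016).

## 2 Preliminaries

**Semimetric spaces.** A semimetric on $\mathcal X$ is a symmetric function $\rho:\mathcal X\times\mathcal X\to[0,\infty)$ that vanishes exactly on the diagonal. When points are random, we assume that $\rho$ is jointly measurable. We write $B_r(x)=\{x':\rho(x,x')<r\}$. The diameter is the supremum of $\rho$.

**Packing numbers and density.** A set is *$r$-separated* if its distinct points are at distance at least $r$. The packing number $\mathcal M(r,S)$ is the largest size of an $r$-separated subset of $S$. Following GK, the density constant and density dimension are
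$$\mu(\mathcal X)=\sup_{x,r}\mathcal M(r/2,B_r(x)),\qquad \operatorname{dens}(\mathcal X)=\log_2\mu(\mathcal X).$$
We need their packing bound (GK, Lemma 2(b)) with explicit constants. A proof is given in the Appendix.

**Lemma 1.** *If $\mathcal X$ has diameter at most $1$ and $\operatorname{dens}(\mathcal X)\le d$, then $\mathcal M(r,\mathcal X)\le(2/r)^d$ for all $0<r\le1$.*

**Margin and pruning.** A sample is a sequence $S=(x_1,\dots,x_n)$ of points, possibly with repetitions, carrying labels $y\in\{-1,1\}^n$. Its *margin* is the least distance between oppositely labeled points, or $\infty$ if only one label occurs.

Sort the pairs $\{i,j\}$ by distance, breaking ties without reference to the labels. *Pruning to margin $r$* scans the pairs at distance less than $r$ in this order. It deletes both points of a pair if both are still present and their labels differ. The remaining points are the *survivors*.

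**Earthmover distance and greedy matching.** For samples $X=(X_1,\dots,X_n)$ and $X'=(X'_1,\dots,X'_n)$, let
$$\operatorname{EMD}_\rho(X,X')=\min_\pi\frac1n\sum_{i=1}^n\rho(X_i,X'_{\pi(i)}),$$
where $\pi$ ranges over permutations. For two distributions, $\operatorname{EMD}_\rho$ is the infimum of the expected distance over their couplings.

Label $X$ by $+1$ and $X'$ by $-1$, and prune the pooled sample to completion, with ties in distance broken uniformly at random. The deleted pairs form the *greedy matching*. It is perfect, and it is computed in time $O(n^2\log n)$.

## 3 Metric vs. semimetric matching

We first show that two natural routes to earthmover rates are closed, even when the density constant is $3$. One is to bound $\rho$ by a metric. The other is to prove that the distance between two samples always approximates the distance between their distributions.

**Lemma 2.** *For every $n$, each of the following occurs in some finite semimetric space of diameter $1$ and density constant at most $3$.*

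*(a) For two independent uniform samples of size $n$, every metric $D\ge\rho$ has $\mathbb E\operatorname{EMD}_D(X,X')\ge1/4$.*

*(b) There are distributions $P,P'$ with $\operatorname{EMD}_\rho(P,P')\le1/(6n)$ whose independent samples of size $n$ have $\mathbb E\operatorname{EMD}_\rho(X,X')\ge1/2$.*

*Proof.* Given a triangle-free graph $H$ on $\{1,\dots,N\}$, define for $i\ne j$
$$\rho(i,j)=\begin{cases}1&\text{if $ij$ is an edge of $H$},\\4^{-\min\{i,j\}}&\text{otherwise.}\end{cases}$$
We check that $\mu\le3$. Let $E\subseteq B_r(x)$ be $r/2$-separated, with $|E|\ge2$. If $r>1$, then $E$ is a clique of $H$, so $|E|=2$. If $r\le1$, then every $j\in B_r(x)\setminus\{x\}$ has $4^{-\min\{x,j\}}<r$. Hence $4^{-j}<r$ for all $j$ in the ball, including $x$. After removing the least element of $E$, the others satisfy $4^{-j}<r/4$. Being $r/2$-separated, they form a clique, and so $|E|\le3$.

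(a). By Erdős (1959), there is a triangle-free $H$ whose independent sets have size at most $N/(2n)$. An open $D$-ball of radius $1/2$ is independent in $H$, so it has mass at most $1/(2n)$. Each $X_i$ is therefore, with probability at least $1/2$, at $D$-distance at least $1/2$ from all of $X'$.

(b). Take $N=4n$, and join each odd $i$ to every even vertex except $i+1$. Let $P$ and $P'$ be uniform on the odd and the even vertices. The coupling $i\mapsto i+1$ costs at most $\frac1{2n}\sum_{i\ge1}4^{-i}=\frac1{6n}$. With probability at least $1/2$, the vertex $X_i+1$ is absent from $X'$, and then $X_i$ is matched at distance $1$. ∎

In these same spaces, Theorem 9 will give $\mathbb E\operatorname{EMD}_\rho(X,X')\le6/\sqrt n$ whenever the two samples share a distribution.

## 4 Basic properties of pruning

This section collects the three facts behind our upper bounds. Fix the points $S$, the order of their pairs, and $r>0$. Put $M=\mathcal M(r,S)$, and let $A$ be the $n\times n$ matrix
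$$A_{ij}=\mathbf 1\{\rho(x_i,x_j)<r\}.$$
It is symmetric, with unit diagonal. Vectors are compared coordinatewise, and $|w|$ denotes the $\ell_1$ norm.

**Stability.** Encode a deleted point by the label $0$, so that pruning becomes a map $F:\{-1,0,1\}^n\to\{-1,0,1\}^n$. Let $a(y)$ and $b(y)$ be the indicator vectors of the positive and the negative survivors, so that $F=a-b$.

**Lemma 3.** *For all $y,y'\in\{-1,0,1\}^n$:*

*(a) $F(-y)=-F(y)$, and $|a(y)|-|b(y)|=\sum_iy_i$.*

*(b) If $y\le y'$, then $a(y)\le a(y')$ and $b(y)\ge b(y')$.*

*(c) $|F(y)-F(y')|\le|y-y'|$.*

*(d) $a(y)^\top A\,b(y)=0$.*

*Proof.* Scanning a pair acts on two coordinates. It sends $(1,-1)$ and $(-1,1)$ to $(0,0)$, and fixes all other values. This step is odd and preserves the sum, which proves (a).

The step is also monotone. The values strictly above $(1,-1)$ are $(1,0)$ and $(1,1)$, which are fixed and lie above $(0,0)$. Those strictly below are $(0,-1)$ and $(-1,-1)$, which are fixed and lie below $(0,0)$. The case of $(-1,1)$ is symmetric. Hence $F$ is monotone, which proves (b).

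By (a) and (b), raising one coordinate of $y$ by $1$ changes $F(y)$ by a nonnegative vector of sum $1$. Changing $y$ into $y'$ by unit steps gives (c). Finally, two oppositely labeled survivors at distance less than $r$ would have been deleted when their pair was scanned, which proves (d). ∎

**Packing.** The geometry enters only through the following form of Turán's theorem. Its short proof is recalled in the Appendix.

**Lemma 4** (Motzkin and Straus, 1965)**.** *Every $w\in[0,\infty)^n$ satisfies $w^\top Aw\ge|w|^2/M$.*

**Covariance.** Let $\xi_1,\dots,\xi_m\in\{-1,1\}$ be independent with common mean $t\in(-1,1)$. For a vector-valued function $f$ of $\xi$, define
$$D_if=\tfrac12\Big(\mathbb E[f\mid\xi_{<i},\,\xi_i=1]-\mathbb E[f\mid\xi_{<i},\,\xi_i=-1]\Big),$$
which depends only on $\xi_{<i}=(\xi_1,\dots,\xi_{i-1})$. When the labels are a function of $\xi$, we regard $a$ and $b$ as functions of $\xi$, and write $\bar a=\mathbb Ea$ and $\bar b=\mathbb Eb$.

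**Lemma 5.**

*(a) If the labels are any function of $\xi$, then*
$$\bar a^\top A\bar b=-(1-t^2)\sum_{i=1}^m\mathbb E\big[(D_ia)^\top A\,(D_ib)\big].$$

*(b) If $y=\xi$, then $p_i=|D_ib|$ lies in $[0,1]$, and*
$$\bar a^\top A\bar b\le(1-t^2)\sum_{i=1}^n\mathbb E\big[p_i(1-p_i)\big].$$

*Proof.* (a). For any $f$, we have $\mathbb E[f\mid\xi_{\le i}]-\mathbb E[f\mid\xi_{<i}]=(\xi_i-t)D_if$. Hence
$$a-\bar a=\sum_i(\xi_i-t)D_ia,\qquad b-\bar b=\sum_j(\xi_j-t)D_jb.$$
Expand $\mathbb E[(a-\bar a)^\top A(b-\bar b)]$. A term with $i\ne j$ vanishes, because $\xi_{\max\{i,j\}}-t$ has mean zero and is independent of the other factors. The term with $i=j$ equals $(1-t^2)\mathbb E[(D_ia)^\top A(D_ib)]$. On the other hand, Lemma 3(d) shows that the whole expectation equals $-\bar a^\top A\bar b$.

(b). The vectors $\alpha=D_ia$ and $\beta=-D_ib$ are nonnegative by Lemma 3(b). Applying $D_i$ to the identity $|a|-|b|=\sum_jy_j$ gives $|\alpha|+|\beta|=1$. Since the entries of $A$ are at most $1$, we get $\alpha^\top A\beta\le|\alpha||\beta|=p_i(1-p_i)$. ∎

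## 5 Pruning noisy labels

We now bound the number of survivors. Throughout this section the points are arbitrary and fixed, and only the labels are random. We begin with pure noise.

**Theorem 6.** *Let $S$ consist of $n$ points of a semimetric space, with independent uniform labels. For every $r>0$, the expected number of points that survive pruning to margin $r$ is at most $\sqrt{n\,\mathcal M(r,S)}$.*

*Proof.* The labels are symmetric and $F$ is odd, so $\bar a=\bar b$. By Lemma 4 and Lemma 5(b) with $t=0$,
$$\frac{|\bar b|^2}{M}\le\bar b^\top A\bar b=\bar a^\top A\bar b\le\frac n4.$$
The expected number of survivors is $2|\bar b|\le\sqrt{nM}$. ∎

The proof does not use that the pairs were sorted by distance. It applies to any graph of independence number $M$, with any order of the edges that is fixed in advance.

Next suppose that the labels carry a signal. Let $g$ be the number of pairs deleted in pruning to margin $r$, and let $\tau$ be the least number of points whose deletion leaves margin at least $r$. The vertex cover argument gives $g\le\tau\le2g$. Under random noise, few corrupted points survive, and $\tau$ is close to the lower end of this range.

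**Theorem 7.** *Let $z\in\{-1,1\}^n$ be a labeling of $S$ that has margin at least $r$ after the removal of at most $k$ points. Obtain $y$ by flipping each $z_i$ independently with probability $\eta_i\le\eta\le1/2$. Let $W$ be the number of flipped points that survive pruning to margin $r$, and put $M=\mathcal M(r,S)$. With $Q$ as in (1):*

*(a) $\mathbb EW\le k+Q(n,M,\eta)$.*

*(b) $\mathbb E[\tau-g]\le k+Q(n,M,\eta)$.*

*Proof.* We first prove (a) for $k=0$. The case $\eta=0$ is trivial, so let $\eta>0$. Every scanned pair has $z_i=z_j$, so replacing each $y_i$ by $z_iy_i$ does not change which points are deleted. We may thus assume that $z\equiv1$ and $W=|b|$. By Lemma 3(b), raising the $\eta_i$ can only increase $\mathbb EW$, so we may also assume that they all equal $\eta$.

Write $\mathbb E_t$ for expectation over independent labels of mean $t$, and let $\varphi(t)=\mathbb E_t|b|$. This is a polynomial in $t$. It is positive on $[0,1)$, because all labels may be negative. We must bound $\varphi(1-2\eta)$, and we do so by a differential inequality.

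Fix $t\in[0,1)$. The expectation of $|b|$ is affine in the mean of the $i$th label, with slope $\mathbb E_tD_i|b|=-\mathbb E_tp_i$. Hence $\varphi'(t)=-\sum_i\mathbb E_tp_i$, and Lemma 5(b) gives
$$\bar a^\top A\bar b\le-(1-t^2)\,\varphi'(t).\tag{2}$$

For a lower bound, let $q_i(t)$ be the probability that point $i$ survives when its label is $+1$ and the other labels have mean $t$. Since $F$ is odd,
$$\bar a_i=\frac{1+t}2\,q_i(t),\qquad\bar b_i=\frac{1-t}2\,q_i(-t).$$
By Lemma 3(b), $q_i(t)\ge q_i(-t)$, and so $\bar a\ge\frac{1+t}{1-t}\bar b$. Lemma 4 now yields
$$\bar a^\top A\bar b\ge\frac{1+t}{1-t}\cdot\frac{\varphi(t)^2}M.\tag{3}$$

Together, (2) and (3) say that $(1/\varphi)'(t)\ge1/(M(1-t)^2)$. The proof of Theorem 6 gives $\varphi(0)\le\frac12\sqrt{nM}$. Integrating from $0$ to $1-2\eta$, we obtain
$$\frac1{\varphi(1-2\eta)}\ge\frac2{\sqrt{nM}}+\frac{1-2\eta}{2\eta M}=\frac1{Q(n,M,\eta)}.$$
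This proves (a) for $k=0$. The last equality also shows that $Q$ is nondecreasing in $n$ and $M$.

For general $k$, let $K$ be the set of exceptional points, and obtain $y^0$ from $y$ by setting their labels to $0$. Let $W_0$ and $g_0$ be the values of $W$ and $g$ for $y^0$. The case just proved gives $\mathbb EW_0\le Q(n,M,\eta)$. By Lemma 3(c), $F(y)$ and $F(y^0)$ differ in at most $|K|$ coordinates. Hence $W\le W_0+k$, proving (a).

Comparing the numbers of survivors in the same way gives $n-2g\le(n-|K|-2g_0)+|K|$, that is, $g\ge g_0$. Each pair deleted from $y^0$ contains exactly one flipped point, so there are $g_0+W_0$ flipped points outside $K$. Deleting these and $K$ leaves margin at least $r$. Thus $\tau\le k+g+W_0$, proving (b). ∎

## 6 Matching guarantees

We turn to two samples from a common distribution. We first count the long pairs of the greedy matching, then integrate over scales to obtain earthmover rates. We close with lower bounds for this section and the previous one.

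### 6.1 Long pairs in the greedy matching

Let $U_r$ be the number of pairs of the greedy matching at distance at least $r$.

**Theorem 8.** *Let $X$ and $X'$ be independent i.i.d. samples of size $n$ from any distribution on a semimetric space $\mathcal X$.*

*(a) For every $r>0$, $\ \mathbb EU_r\le\sqrt{n\,\mathcal M(r,\mathcal X)/2}$.*

*(b) Let $M_r$ be the $r$-packing number of the pooled sample, and let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $r>0$,*
$$U_r\le\sqrt{nM_r/2}+\sqrt{2n\ln\frac{M_r(M_r+1)}\delta}.$$

*Proof.* We generate the samples as follows. Draw i.i.d. points $x_1,\dots,x_{2n}$ and the tie-breaking order of their pairs. Then draw independent uniform signs $\xi_1,\dots,\xi_n$, and set $(y_{2i-1},y_{2i})=(\xi_i,-\xi_i)$. The positive and the negative points have the law of $X$ and $X'$. Condition on the points and the order, so that only $\xi$ is random. For pruning to margin $r$ we have $U_r=|a|$, and again $\bar a=\bar b$.

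(a). Fix $i$ and $\xi_{<i}$, and average over $\xi_{>i}$. We compare both possible values of $(y_{2i-1},y_{2i})$ with the auxiliary value $(-1,-1)$. Let $2\alpha$ be the increase in the average of $a$, and $2\beta$ the decrease in the average of $b$, when $(-1,-1)$ is raised to $(1,-1)$. Define $\alpha',\beta'$ in the same way for $(-1,1)$. By Lemma 3(a,b), these four vectors are nonnegative, and
$$|\alpha|+|\beta|=|\alpha'|+|\beta'|=1.$$
Since $D_ia=\alpha-\alpha'$ and $-D_ib=\beta-\beta'$, discarding the nonpositive cross terms gives
$$-(D_ia)^\top A(D_ib)\le\alpha^\top A\beta+\alpha'^\top A\beta'\le\tfrac14+\tfrac14.$$
Lemmas 4 and 5(a) give $|\bar a|^2/M_r\le n/2$. The conditional mean of $U_r$ is therefore at most $\sqrt{nM_r/2}$, and (a) follows.

(b). With the other signs fixed, let $u$ be the value of $|a|$ under the auxiliary labels $(-1,-1)$. For either value of $\xi_i$, Lemma 3 gives $U_r\in[u,u+2]$. By McDiarmid's bounded differences inequality, $U_r$ exceeds its conditional mean by more than $s$ with probability at most $e^{-s^2/(2n)}$.

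For each value $m$ taken by $M_r$, choose $r_m$ with $M_{r_m}=m$ for which the fewest pairs are scanned. This choice does not depend on $\xi$, and $U_r\le U_{r_m}$ whenever $M_r=m$. Apply the tail bound at $r_m$ with failure probability $\delta/(m(m+1))$, and sum over $m\ge1$. ∎

### 6.2 Earthmover rates

Because one matching serves every scale, the bounds of Theorem 8 can be integrated.

**Theorem 9.** *Let $\mathcal X$ have diameter at most $1$, and let $X,X'$ be as in Theorem 8, with $n\ge2$. Let $C_n$ be the average distance between the pairs of the greedy matching. Then*
$$\mathbb E\operatorname{EMD}_\rho(X,X')\le\mathbb EC_n\le\int_0^1\min\Big\{1,\sqrt{\frac{\mathcal M(r,\mathcal X)}{2n}}\Big\}\,dr.$$
*In particular, if $\operatorname{dens}(\mathcal X)\le d$, then*
$$\mathbb EC_n\le\begin{cases}\dfrac{2^{(d+1)/2}}{2-d}\,n^{-1/2},&0<d<2,\\[2ex]\sqrt{2/n}\,\big(1+\tfrac12\ln(n/2)\big),&d=2,\\[1ex]\dfrac{2d}{d-2}\,(2n)^{-1/d},&d>2.\end{cases}$$

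*Proof.* We have $C_n=\frac1n\int_0^1U_r\,dr$ and $U_r\le n$, so Theorem 8(a) gives the integral bound. Put $r_0=2(2n)^{-1/d}$. By Lemma 1, the integrand is at most $\min\{1,(r_0/r)^{d/2}\}$. For $d<2$, the integral is at most $2r_0^{d/2}/(2-d)$. For $d=2$ we have $r_0\le1$, and it is at most $r_0(1+\ln(1/r_0))$. For $d>2$, extending the range to $(0,\infty)$ gives $r_0d/(d-2)$. ∎

The same bounds hold for transporting one sample to its distribution $P$. Indeed, averaging the greedy matching over $X'$ couples the empirical measure of $X$ with $P$, at the same expected cost.

Theorem 8 is informative even when the density dimension is infinite. For the cosine dissimilarity $\rho(x,x')=1-\langle x,x'\rangle$ on the unit sphere of a separable Hilbert space, $m$ points that are $(1+\varepsilon)$-separated satisfy $0\le\|\sum x_i\|^2\le m-m(m-1)\varepsilon$. Hence $m\le1+1/\varepsilon$. In any dimension, the expected number of matched pairs with inner product at most $-\varepsilon$ is thus at most $\sqrt{n(1+1/\varepsilon)/2}$.

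### 6.3 Lower bounds

The following examples show that our bounds have the right worst-case order. They use the standard imbalance argument for metric spaces (compare Dudley, 1969; Weed and Bach, 2019).

**Theorem 10.**

*(a) If $M$ divides $n$, some sample with $\mathcal M(r,S)=M$ has at least $\sqrt{nM/3}$ expected survivors under uniform labels. If $M=n$, Theorem 6 holds with equality.*

*(b) For every $M$ and $\eta<1/2$, some instance of Theorem 7 with $k=0$ has $\mathbb EW\ge\frac1{100}\cdot\frac{2\eta M}{1-2\eta}$.*

*(c) Let $\mathcal X$ be any semimetric space, and suppose $m=\min\{n,\mathcal M(r,\mathcal X)\}\ge2$. For some distribution on $\mathcal X$, every rule for perfectly matching two samples of size $n$ uses, in expectation, at least $\frac14\sqrt{nm}$ pairs at distance $r$ or more.*

*(d) For every integer $\mu\ge2$, there is a distribution on a space of diameter $1$ and density dimension $d=\log_2\mu$ for which $\mathbb E\operatorname{EMD}_\rho(X,X')$ has the order in $n$ given by Theorem 9.*

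*Proof.* We use Hölder's inequality in the form
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}.\tag{4}$$

(a). Take $M$ points at mutual distance $r$, each repeated $s=n/M$ times. A cluster with label sum $Z_0$ has $|Z_0|$ survivors. Since $\mathbb EZ_0^2=s$ and $\mathbb EZ_0^4\le3s^2$, (4) gives $\mathbb E|Z_0|\ge\sqrt{s/3}$. When $s=1$, every point survives.

(b). Use the same clusters, with $z\equiv1$ and all $\eta_i=\eta$, and put $t=1-2\eta$. If $t>1/8$, take $s=1$. Then $\mathbb EW=\eta M\ge\frac1{16}\cdot\frac{2\eta M}t$.

Otherwise take $s=\lfloor1/(64t^2)\rfloor\ge1/(128t^2)$. A cluster with label sum $Z$ contributes $\max\{-Z,0\}$ to $W$. Couple $Z$ with an unbiased sum $Z_0\le Z$. Then $\mathbb E[Z-Z_0]=st\le\sqrt s/8$, so the expected contribution is at least
$$\tfrac12\sqrt{s/3}-\sqrt s/8\ge\sqrt s/8\ge\frac1{100t}.$$

(c). Take the uniform distribution on $m$ points that are $r$-separated. Let $Z_j$ be the difference between the numbers of occurrences of the $j$th point in the two samples. Every perfect matching has at least $\frac12\sum_j|Z_j|$ pairs joining distinct points. Each $Z_j$ is a sum of $n$ independent symmetric variables in $\{-1,0,1\}$. Its variance is $v=\frac{2n}m(1-\frac1m)\ge\frac nm\ge1$, and its fourth moment is at most $v+3v^2\le4v^2$. By (4), $\mathbb E|Z_j|\ge\frac12\sqrt{n/m}$, and the claim follows.

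(d). Give $\{1,\dots,\mu\}^{\mathbb N}$ the uniform product measure and the distance $2^{-\ell}$, where $\ell$ is the length of the common prefix. For $j\ge1$ and $2^{-j}<r\le2^{1-j}$, the $r$-balls are the $\mu^j$ cells determined by the first $j$ symbols. Two points of one cell are at distance at least $r/2$ exactly when their next symbols differ. For $r>1$, points at distance at least $r/2$ differ in the first symbol. Hence the density constant is $\mu$.

Whenever $\mu^j\le n$, the argument of (c) applies to these cells, for every $r$ in the stated range. Integrating over $r$ gives
$$\mathbb E\operatorname{EMD}_\rho(X,X')\ge\frac1{4\sqrt n}\sum_{j=1}^{\lfloor\log_\mu n\rfloor}2^{j(d/2-1)}.$$
This has order $n^{-1/2}$, $n^{-1/2}\log n$ or $n^{-1/d}$, according as $d<2$, $d=2$ or $d>2$. ∎

Theorem 8(a) and the trivial bound $U_r\le n$ give $\mathbb EU_r\le\sqrt{nm}$, so part (c) is tight within a factor $4$ in every space. Part (c) also shows that the doubling dimension cannot replace the density dimension in Theorem 9. The spaces in Lemma 2(a) of GK have bounded doubling constant, yet contain arbitrarily many points whose mutual distances equal the diameter.

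## A Deferred proofs

### Proof of Lemma 1

We show by induction on $j\ge1$ that $\mathcal M(2^{-j}R,B_R(x))\le\mu^j$ for all $x$ and $R$, where $\mu=\mu(\mathcal X)$. The case $j=1$ is the definition of $\mu$. For $j\ge2$, a maximal $R/2$-separated subset of $B_R(x)$ has at most $\mu$ points, and the open $R/2$-balls about them cover $B_R(x)$. By induction, each of these balls holds at most $\mu^{j-1}$ points of any $2^{-j}R$-separated set.

Now take $j=\lfloor\log_2(2/r)\rfloor$ and $R=2^jr>1$. Then $B_R(x)=\mathcal X$, so $\mathcal M(r,\mathcal X)\le\mu^j\le(2/r)^d$. ∎

### Proof of Lemma 4

Suppose that $w_i,w_j>0$ for some $i\ne j$ with $A_{ij}=1$. Since $A_{ii}+A_{jj}-2A_{ij}=0$, the quadratic form is affine along the line $w+s(e_i-e_j)$. We may therefore move all the weight of one of these two coordinates to the other, without increasing the form or changing $|w|$. Repeating this, we reach a vector $w'$ supported on an $r$-separated set, which has at most $M$ points. By the Cauchy–Schwarz inequality,
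$$w^\top Aw\ge w'^\top Aw'=\sum_i(w'_i)^2\ge|w|^2/M.\qquad∎$$
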